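\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\myparatight}[1]{\smallskip\noindent{\bf #1.}~}
\newcommand{\M}{\mathbf{M}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\str}[1]{\langle #1\rangle}

\title{Provable Defense of Multi-modal Models Can Require\\ Fusion of Unbounded Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker of a multi-modal model may modify a bounded number of elements in every modality. We ask how the modalities must be fused to withstand such attacks, when the $C$ classes are equally likely and the modalities are independent given the label. Without an attacker, adding up unimodal logits (late fusion) is optimal in this setting. By a theorem of Huber and Strassen, it stays optimal under attack if $C=2$. We prove that this fails in the strongest possible way if $C\ge3$. For every $k$ and $\epsilon>0$, there is a task with sufficiently many modalities on which a tournament of pairwise tests has certified accuracy at least $1-\epsilon$, while every classifier whose logits are sums of terms involving at most $k$ modalities each has robust accuracy at most $2/C+\epsilon$. The value $2/C$ is best possible. On such a task, the bound also applies to the certified accuracy of MMCert and randomized ablation, for any base model. For late fusion, two modalities suffice for a gap that tends to one as $C$ grows. We also determine how much weaker the attacker must be for late fusion to recover. Among tasks whose optimal error tends to zero at $\kappa$ times the budget, its worst-case accuracy lies between $C^{-O(\log\log C)/\kappa}$ and $C^{-\Omega(1)/\kappa}$ for large $C$ and $4\le\kappa\le\sqrt C$. The least $\kappa$ that guarantees vanishing error is $\Theta(C)$.
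\end{abstract}

\section{Introduction}
Multi-modal models combine evidence from several sources, such as a camera, a depth sensor and a microphone. All of these sources can be attacked at once. Wang et al.~\cite{mmcert} formalized this threat by giving the attacker a separate budget for each modality, and proposed the certified defense MMCert against it. They stressed that the perturbed inputs form a product of balls, and showed that a defense built for a single ball is sub-optimal. This leaves open what the best defense for a product of balls looks like, and in particular how it has to combine the modalities.

Existing certified defenses combine them through interactions of low order. The certificate of Yang et al.~\cite{crmt} is built on \emph{late fusion}, where each logit is a sum of unimodal terms. In MMCert and randomized ablation~\cite{levine}, each vote sees only the few elements that were sub-sampled. There are reasons to expect that little is lost in this way. In the experiments of Tian and Xu~\cite{tian}, plain concatenation was more robust than fusion rules with more interaction. Moreover, if the modalities are independent given the label, which is the standard model of multi-view learning~\cite{blum}, then late fusion is Bayes optimal on clean data~\cite{kittler}.

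\myparatight{Our work} We show that this expectation is wrong even in that model. Say that a classifier has \emph{order} $k$ if each of its logits is a sum of arbitrary functions of at most $k$ modalities. Late fusion is the case $k=1$. Throughout, the $C$ classes are equally likely, the modalities are conditionally independent strings over finite alphabets, and the attacker modifies elements.

Our benchmark is \emph{pairwise fusion}. It runs one additive test for each pair of classes and predicts the class that wins all its tests. A classical theorem of Huber and Strassen~\cite{huber} implies that it is optimal for two classes, and that its error is within a factor $C-1$ of the optimum in general.

Our main theorem shows that no fixed order can replace this tournament. For every $k$, we build a task that pairwise fusion certifies almost perfectly, and on which order $k$ does essentially no better than giving up all classes but two. The task uses many modalities, and the two classifiers face the same budget. For late fusion, we remove each of these restrictions in turn. We give a separation with two modalities, and a separation that persists when late fusion faces a much smaller budget. A general construction of late-fusion classifiers nearly matches the latter.

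Our contributions are the following.
\begin{itemize}
\item For every $C\ge3$ and $k$, there are tasks with certified accuracy at least $1-\epsilon$ on which every classifier of order $k$ has robust accuracy at most $2/C+\epsilon$ (Theorem~\ref{thm:order}). This is tight.
\item There are two-modality tasks with certified accuracy $1-O(C^{-1/8})$ on which every late-fusion classifier has robust accuracy $O(C^{-1/8})$ (Theorem~\ref{thm:two}).
\item For tasks with vanishing optimal error, late fusion must give up a factor $\Theta(C)$ of the budget, in the worst case, to keep vanishing error. For factors up to $\sqrt C$, we determine its worst-case accuracy up to a $\log\log C$ factor in the exponent (Theorems~\ref{thm:upper} and~\ref{thm:slack}).
\end{itemize}

\section{Background and Related Work}
\subsection{Attacks and Defenses for Multi-modal Models}
Attacks on a single source were studied in~\cite{kim,yang21}, and joint attacks in~\cite{tian}. Among certified defenses, MMCert~\cite{mmcert} extends randomized ablation~\cite{levine} by sub-sampling each modality separately. Delattre et al.~\cite{hybrid} extend randomized smoothing~\cite{cohen} to joint discrete and continuous perturbations. Yang et al.~\cite{crmt} bound the robust radius of a linear head on unimodal encoders. These works certify given classifiers. They do not compare a family of fusion rules with the best possible classifier.

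\subsection{Optimal Robust Classification}
Huber and Strassen~\cite{huber} proved that least favorable distributions exist for two hypotheses described by submodular set functions, and that they yield minimax tests for independent observations. Pydi and Jog~\cite{pydi} connected this theory to adversarial risk. Assembling pairwise tests is a standard technique~\cite{gjn}, and Dai et al.~\cite{dai} used pairs of classes to bound the multi-class robust loss from below. Theorem~\ref{thm:pair} combines these known ideas and serves only as our benchmark.

With more than two hypotheses, least favorable distributions need not exist~\cite{fauss}. That fact does not say how well additive scores can do. Puranik et al.~\cite{puranik} study Gaussian classes under $\ell_\infty$ attacks, for which they note that a minimax rule is unknown. They compare a generalized likelihood ratio test, which has order one, with a pairwise rule. Our theorems give worst-case limits for all classifiers of a given order.

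\myparatight{Techniques we borrow} Lemma~\ref{lem:poly} is a three-class variant of the theorem of Minsky and Papert on the conjunction of two majorities~\cite{minsky}. Their theorem concerns exact representation, whereas we bound average accuracy on independent modalities. We bridge the two with Lemma~\ref{lem:stable}, which adapts the block argument of Peres~\cite{peres} and uses the sensitivity bounds of~\cite{drst,hkm}. The proof of Theorem~\ref{thm:upper} uses region growing in the style of Seymour~\cite{seymour}, and the fact that linear logits can simulate a tree of linear tests~\cite{daniely}. Its trade-off resembles those of metric Ramsey theory~\cite{blmn}. Lemma~\ref{lem:graph} uses the deletion method for graphs of large girth~\cite{erdos,bokal}.

\section{Problem Formulation}
\subsection{Threat Model}
We use the modification attack of~\cite{mmcert}. An input is $\M=(\m_1,\dots,\m_T)$, where $\m_i\in\cX_i=\Sigma_i^{n_i}$ is a string of $n_i$ basic elements from a finite alphabet. Let $\cS(\m_i,r_i)$ be the set of strings that differ from $\m_i$ in at most $r_i$ positions. Given budgets $\R=(r_1,\dots,r_T)$, the attacker may replace $\M$ by any element of
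\[
\cS(\M,\R)=\cS(\m_1,r_1)\times\dots\times\cS(\m_T,r_T).
\]
It knows the classifier, the label and all modalities, and it aims to cause a wrong prediction. We write $\one=(1,\dots,1)$.

\subsection{Certifiably Robust Fusion}
\myparatight{Tasks} In a \emph{task}, the label $y$ is uniform on $[C]=\{1,\dots,C\}$ with $C\ge2$, and the input has a product distribution $P_y=P_{y,1}\times\dots\times P_{y,T}$.

A deterministic classifier $G$ is \emph{robust} at $(\M,y)$ if it predicts $y$ on all of $\cS(\M,\R)$. Let $\err_y(G,\R)$ be the probability under $P_y$ that it is not. We define
\[
\Acc(G,\R)=1-\frac1C\sum_y\err_y(G,\R),\qquad \Err^*(\R)=1-\max_G\Acc(G,\R).
\]
The accuracy certified for $G$ by any sound method is at most $\Acc(G,\R)$.

\myparatight{Order of fusion} A real function of $\M$ has \emph{order $k$} if it is a sum of functions that each depend on at most $k$ modalities. A classifier has order $k$ if $G(\M)=\arg\max_yF_y(\M)$ for logits $F_y$ of order $k$, with ties going to the smallest label. The input space is finite, so subtracting a tiny multiple of $y$ from $F_y$ removes all ties without changing $G$. We assume this has been done.

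A \emph{late-fusion} classifier has order one, so $F_y(\M)=\sum_is_i(y,\m_i)$. It is robust at $(\M,y)$ if and only if
\begin{equation}\label{eq:late}
\sum_{i=1}^T\ \min_{z\in\cS(\m_i,r_i)}\big[s_i(y,z)-s_i(b,z)\big]>0\qquad\text{for all }b\ne y.
\end{equation}

\section{Our Design}
This section gives two defenses that work on every task. Both are defined from the distributions $P_{y,i}$. We do not address how to learn them from samples or how to compute them efficiently.

\subsection{Certify Pairwise Fusion}
We need the following case of the Huber--Strassen theorem.

\begin{lemma}[{\cite[Theorem 4.1]{huber}}]\label{lem:hs}
Fix classes $a\ne b$, a modality $i$ and a budget $r_i$. There are distributions $Q_i,Q_i'$ on $\cX_i$ and a function $\pi_i:\cX_i\to[0,\infty]$, equal to $Q_i/Q_i'$ wherever $Q_i+Q_i'>0$, such that:
\begin{enumerate}
\item[(i)] $Q_i$ and $Q_i'$ arise from $P_{a,i}$ and $P_{b,i}$, respectively, by randomized attacks of budget $r_i$;
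\item[(ii)] for $x\sim P_{a,i}$, the variable $\min_{z\in\cS(x,r_i)}\pi_i(z)$ has the law of $\pi_i$ under $Q_i$;
\item[(iii)] for $x\sim P_{b,i}$, the variable $\max_{z\in\cS(x,r_i)}\pi_i(z)$ has the law of $\pi_i$ under $Q_i'$.
\end{enumerate}
\end{lemma}

The cited theorem is applied to the set functions $A\mapsto P_{y,i}\{x:\cS(x,r_i)\cap A\ne\emptyset\}$ for $y=a,b$, which are monotone and submodular. It gives distributions dominated by these functions, and domination is equivalent to (i) by Strassen's coupling theorem~\cite{strassen}.

For $a<b$, let $\ell_i^{ab}=\ln\pi_i$. We replace $\pm\infty$ by $\pm\Lambda$, where $\Lambda$ exceeds the sum of all finite values $|\ln\pi_i(z)|$ over all $i$ and $z$. We say that $a$ \emph{beats} $b$ at $\M$ if $\sum_i\ell_i^{ab}(\m_i)\ge0$, and that $b$ beats $a$ otherwise. \emph{Pairwise fusion} predicts the class that beats all others, or class $1$ if there is none. It certifies a prediction if that class beats all others throughout $\cS(\M,\R)$. As in~\eqref{eq:late}, this can be checked one modality at a time.

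\begin{theorem}[Pairwise fusion]\label{thm:pair}
For any task, let $e_{ab}(\R)=\min_G[\err_a(G,\R)+\err_b(G,\R)]$. The certified accuracy of pairwise fusion is at least
\begin{equation}\label{eq:pair}
1-\frac1C\sum_{a<b}e_{ab}(\R)\ \ge\ 1-(C-1)\Err^*(\R).
\end{equation}
Moreover, some late-fusion classifier $G$ has $\Acc(G,\R)\ge\frac2C(1-\Err^*(\R))$. In particular, late fusion is optimal when $C=2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:pair}.\end{proof}

\subsection{Certify Late Fusion at a Reduced Budget}
Suppose two classes can be separated at budget $\kappa\R$. Dilating their test step by step gives $\Omega(\kappa)$ nested ways to split the set of all classes at budget $\R$. Each split sacrifices the classes on its boundary. We choose a cheap split, recurse on both sides, and write the resulting tree as a sum of unimodal logits.

\begin{theorem}[Late fusion]\label{thm:upper}
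Let $\kappa\ge4$ be an integer, $\epsilon\in(0,1)$ and $H=28\kappa^2\ln(C/\epsilon)$. If a task satisfies $\Err^*(\kappa\R)\le e^{-4H^2}/(2C)$, then some late-fusion classifier $G$ has
\[
\Acc(G,\R)\ \ge\ (1-\epsilon)\,C^{-(\ln\log_2C)/\lfloor\kappa/4\rfloor}.
\]
If in addition $\kappa\ge2C$, then some late-fusion classifier has $\Acc(G,\R)\ge1-\epsilon$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The hypothesis asks for a very small optimal error. The threshold does not, however, depend on $T$, on the sizes of the modalities or on $\R$.

\section{Evaluation}
Our evaluation is theoretical. We compare pairwise fusion with whole families of classifiers on explicit tasks.

\subsection{Compared Methods}
Order one contains every linear head on concatenated unimodal encoders, whatever their width and depth. Order $k$ contains every linear head on degree-$k$ polynomial pooling of such encoders. The label probabilities of MMCert, which keeps $k_i$ elements of modality $i$, have order $\sum_ik_i$. Those of randomized ablation with $k$ kept elements have order $k$. The last two statements hold for any base model.

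\subsection{Results}
\myparatight{No fixed order suffices} The following is our main theorem.

\begin{theorem}[Unbounded order]\label{thm:order}
For all $C\ge3$, $k\ge1$ and $\epsilon\in(0,1)$, there is a task with $T=T(C,k,\epsilon)$ modalities in $\{0,1\}^4$ on which pairwise fusion has certified accuracy at least $1-\epsilon$ at budget $\one$, while every classifier $G$ of order $k$ has
\[
\Acc(G,\one)\le\frac2C+\epsilon.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:order}.\end{proof}

By Theorem~\ref{thm:pair}, the constant $2/C$ cannot be lowered, and three classes are the fewest for which there is a gap.

On this task, the certificate of MMCert~\cite[Theorem 1]{mmcert} can hold only if $\prod_i(1-k_i/4)\ge1/2$. This forces $\sum_ik_i\le2$. Likewise, randomized ablation can certify only if it keeps at most two elements, since $(3/4)^3<1/2$. Taking $k=2$ in Theorem~\ref{thm:order}, both defenses have certified accuracy at most $2/C+\epsilon$ for every base model and every choice of sub-sample sizes.

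\myparatight{Two modalities} With $T$ modalities, every classifier has order $T$. For $T=2$, the only question is therefore whether late fusion suffices. It does not when $C$ is large.

\begin{theorem}[Two modalities]\label{thm:two}
For every $C\ge4$, there are a task with two binary modalities of length $\mathrm{poly}(C)$ and a budget $\R$ such that pairwise fusion has certified accuracy at least $1-3C^{-1/8}$, while every late-fusion classifier has $\Acc(G,\R)\le19C^{-1/8}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:two}.\end{proof}

\myparatight{Impact of the budget} The next theorem lets late fusion face an attacker whose budget is $\kappa$ times smaller in every modality.

\begin{theorem}[Reduced budget]\label{thm:slack}
There are absolute constants $c,C_0>0$ with the following property. Let $\kappa\ge1$ be an integer and $\epsilon\in(0,1)$. Suppose that either
\begin{enumerate}
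\item[(a)] $\kappa<C/2$ and $\lambda=1-1/C$, or
\item[(b)] $C\ge C_0$, $\kappa\le\sqrt C$ and $\lambda=C^{-c/\kappa}$.
\end{enumerate}
Then there is a task with $\mathrm{poly}(C/\epsilon)$ modalities in $\{0,1\}^{2\kappa+2}$ on which pairwise fusion has certified accuracy at least $1-\epsilon$ at budget $\kappa\one$, while every late-fusion classifier has $\Acc(G,\one)\le\lambda+\epsilon$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:slack}.\end{proof}

To combine Theorems~\ref{thm:upper} and~\ref{thm:slack}, define the worst-case accuracy of late fusion by
\[
A(C,\kappa)=\lim_{\delta\downarrow0}\ \inf_{\substack{\text{tasks and budgets }\R:\\ \Err^*(\kappa\R)\le\delta}}\ \max_{G\text{ late fusion}}\Acc(G,\R).
\]
Then $A(C,\kappa)<1$ for $\kappa<C/2$, and $A(C,\kappa)=1$ for $\kappa\ge2C$. For $C\ge C_0$ and $4\le\kappa\le\sqrt C$,
\[
C^{-(\ln\log_2C)/\lfloor\kappa/4\rfloor}\ \le\ A(C,\kappa)\ \le\ C^{-c/\kappa}.
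\]
For example, guaranteeing accuracy $1/2$ costs a factor between $\Omega(\log C)$ and $O(\log C\log\log C)$ in the budget.

\section{Conclusion}
Per-modality attacks can create a need for cross-modal interaction that is absent from the clean problem. For conditionally independent modalities, late fusion is optimal with two classes, while no fixed order of fusion suffices with three. A tournament of additive tests is always within a factor $C-1$ of the optimal error. Our separations are worst-case constructions and do not measure the gap on real datasets. We leave open the $\log\log C$ gap for $A(C,\kappa)$, and the effect of a reduced budget on orders $k\ge2$.

\appendix

\section{Proof of Theorem~\ref{thm:pair}}\label{app:pair}
Fix $a<b$, and let $Q=\prod_iQ_i$ and $Q'=\prod_iQ_i'$. By Lemma~\ref{lem:hs}(i), every classifier $G$ satisfies
\[
\err_a(G,\R)+\err_b(G,\R)\ge Q(G\ne a)+Q'(G\ne b)\ge\sum_{\Z}\min\{Q(\Z),Q'(\Z)\}.
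\]
The minimum of $\sum_i\ell_i^{ab}$ over $\cS(\M,\R)$ is the sum of the minima in each modality. By independence and Lemma~\ref{lem:hs}(ii), for $\M\sim P_a$ it has the law of $\sum_i\ell_i^{ab}$ under $Q$. On the support of $Q$, this sum is negative exactly when $Q(\Z)<Q'(\Z)$. So the attacker can make $a$ lose to $b$ with probability $Q\{Q<Q'\}$. In the same way, under $P_b$ it can make $b$ lose to $a$ with probability $Q'\{Q\ge Q'\}$. These two probabilities add up to the lower bound above. Hence the additive test attains
\begin{equation}\label{eq:eab}
e_{ab}(\R)=\sum_{\Z}\min\{Q(\Z),Q'(\Z)\}.
\end{equation}

A union bound over the opponents of each class gives the first expression in~\eqref{eq:pair}. For an optimal $G$,
\[
\sum_{a<b}e_{ab}(\R)\le\sum_{a<b}[\err_a(G,\R)+\err_b(G,\R)]=C(C-1)\Err^*(\R).
\]
This gives the inequality in~\eqref{eq:pair}. It also shows that some pair has $e_{ab}(\R)\le2\Err^*(\R)$. For that pair, take $F_a=\sum_i\ell_i^{ab}$, $F_b=0$, and very negative constants for the other logits. The resulting accuracy is $(2-e_{ab}(\R))/C\ge\frac2C(1-\Err^*(\R))$. \qed

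\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Write $\E_v$ for expectation under $P_v$. For a function $f$ on $\cX_i$ and an integer $t\ge0$, let $f^{(t)}(x)=\max_{z\in\cS(x,tr_i)}f(z)$. Then $(f^{(s)})^{(t)}=f^{(s+t)}$, and
\begin{equation}\label{eq:dilate}
f^{(t)}(x)\le f^{(t+1)}(z)\le f^{(t+2)}(x)\qquad\text{for }z\in\cS(x,r_i).
\end{equation}

\myparatight{Step 1: easy and hard pairs} Apply Lemma~\ref{lem:hs} to classes $a,b$ at budget $\kappa\R$, and let $\beta_i=\sum_z\sqrt{Q_i(z)Q_i'(z)}$. By Cauchy--Schwarz and~\eqref{eq:eab},
\[
\Big(\prod_i\beta_i\Big)^2\le2e_{ab}(\kappa\R)\le2C\,\Err^*(\kappa\R)\le e^{-4H^2}.
\]
Call the pair \emph{easy} if $\beta_i\le e^{-H}$ for some $i$. Then~\eqref{eq:eab}, applied to modality $i$ alone, gives a unimodal test whose two robust errors add up to at most $\beta_i\le\epsilon/C$.

Otherwise, call the pair \emph{hard}. Since $u\le(1+u)(1-e^{-u})$ for $u\ge0$, we get
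\[
2H^2\le\sum_i\ln(1/\beta_i)\le(1+H)\sum_i(1-\beta_i).
\]
So $\sum_i(1-\beta_i)\ge H$. We have $2(1-\beta_i)=\sum_z(\sqrt{Q_i(z)}-\sqrt{Q_i'(z)})^2$. After exchanging $a$ and $b$ if necessary, which replaces $\pi_i$ by $1/\pi_i$, it follows that
\[
\Delta:=\sum_i\sum_z\Big(\sqrt{Q_i(z)}-\sqrt{Q_i'(z)}\Big)_+^2\ge H.
\]
Let $\phi_i=(1-\pi_i^{-1/2})_+\in[0,1]$, a nondecreasing function of $\pi_i$. Pointwise,
\[
(Q_i-Q_i')\phi_i\ \ge\ Q_i\phi_i^2=\big(\sqrt{Q_i}-\sqrt{Q_i'}\big)_+^2\ \ge\ Q_i'\phi_i^2.
\]
Put $f_i(x)=\min_{z\in\cS(x,\kappa r_i)}\phi_i(z)$. Then $f_i^{(\kappa)}\le\phi_i$, so $f_i^{(2\kappa)}\le\phi_i^{(\kappa)}$. Lemma~\ref{lem:hs}(ii) and (iii) now give
\begin{equation}\label{eq:gap}
\sum_i\E_af_i-\sum_i\E_bf_i^{(2\kappa)}\ge\Delta,\qquad\sum_i\E_b\big(f_i^{(2\kappa)}\big)^2\le\Delta.
\end{equation}

\myparatight{Step 2: a statistic that concentrates for every class} Let $U\subseteq[C]$ contain a hard pair $a,b$ as above. We claim that there are functions $g_i:\cX_i\to[0,1]$, a number $\theta$ and a class $a'\in U$ with the following properties. Writing $\mu_v(t)=\sum_i\E_vg_i^{(t)}$,
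\begin{equation}\label{eq:stat}
\mu_{a'}(0)\ge\theta+\Delta,\qquad\mu_b(\kappa)\le\theta,\qquad\sum_i\mathrm{Var}_v\,g_i^{(t)}\le2\Delta+|\mu_v(t)-\tau|
\end{equation}
for all $v\in U$, $0\le t\le\kappa$ and $\tau\in[\theta,\theta+\Delta]$.

If $\sum_i\E_v(f_i^{(\kappa)})^2\le2\Delta$ for all $v\in U$, take $g_i=f_i$, $a'=a$ and $\theta=\sum_i\E_bf_i^{(2\kappa)}$. Then~\eqref{eq:stat} follows from~\eqref{eq:gap}. Otherwise, let $a'$ be a class that violates this bound, and take $g_i=(f_i^{(\kappa)})^2$ and $\theta=\Delta$. The first property holds by the choice of $a'$, and the second by~\eqref{eq:gap}. The third holds because the variance is at most $\mu_v(t)$ and $\tau\le2\Delta$.

Suppose that $d=|\mu_v(t)-\tau|\ge\Delta/(2\kappa)$. By Bernstein's inequality, under $P_v$ the sum $\sum_ig_i^{(t)}(\m_i)$ lies strictly on the same side of $\tau$ as its mean, except with probability at most
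\begin{equation}\label{eq:bern}
\exp\Big(-\frac{d^2}{4\Delta+8d/3}\Big)\le\exp\Big(-\frac{\Delta}{28\kappa^2}\Big)\le\frac\epsilon C.
\end{equation}

\myparatight{Step 3: splitting $U$} Let $h=\lfloor\kappa/4\rfloor$. For $0\le j\le2h$, define
\[
\theta_j=\theta+\Delta\Big(1-\frac{j}{2h+1}\Big),\qquad U_j=\{v\in U:\mu_v(2j)\ge\theta_j\}.
\]
These sets increase with $j$, and $a'\in U_0$, $b\notin U_{2h}$. For $j<2h$, let
\[
\Psi_j(\M)=\sum_ig_i^{(2j+1)}(\m_i)-\frac{\theta_j+\theta_{j+1}}2.
\]
Apply~\eqref{eq:dilate} and~\eqref{eq:bern} with $\tau=(\theta_j+\theta_{j+1})/2$. If $v\in U_j$ and $\M\sim P_v$, then $\Psi_j>0$ on all of $\cS(\M,\R)$ with probability at least $1-\epsilon/C$. If $v\in U\setminus U_{j+1}$, the same holds for $\Psi_j<0$.

Let $x_j=|U_j|/|U|$. Set $\vartheta=1$ if $\kappa\ge2C$, and $\vartheta=(\log_2C)^{-1/h}$ otherwise. We claim that some $j<2h$ satisfies
\begin{equation}\label{eq:split}
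x_j^\vartheta+(1-x_{j+1})^\vartheta\ge1.
\end{equation}
If $\kappa\ge2C$, there are $2h+1\ge C$ sets $U_j$ with sizes in $\{1,\dots,C-1\}$, so $x_j=x_{j+1}$ for some $j$. In the other case, the substitution $x_j\mapsto1-x_{2h-j}$ preserves the claim, so we may assume $x_h\le1/2$. If $x_j^\vartheta<x_{j+1}$ for all $j<h$, then $\log_2(1/x_h)<\vartheta^h\log_2C=1$, a contradiction. So $x_j^\vartheta\ge x_{j+1}$ for some $j$, which implies~\eqref{eq:split}.

\myparatight{Step 4: recursion} We prove the following by induction on $|U|\ge1$. There are a set $U^*\subseteq U$ with $|U^*|\ge|U|^\vartheta$ and logits $(F_v)_{v\in U^*}$ of order one such that, for each $v\in U^*$ and $\M\sim P_v$, the logit $F_v$ is strictly largest on all of $\cS(\M,\R)$ with probability at least $1-(|U|-1)\epsilon/C$.

If $U$ contains no hard pair, take $U^*=U$. Let $F_v$ be minus the number of unimodal tests from Step 1 that $v$ loses against other members of $U$. Whenever $v$ wins all these tests, $F_v=0$ and all other logits are at most $-1$.

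Otherwise, choose $j$ as in~\eqref{eq:split}. Apply the induction hypothesis to the disjoint nonempty sets $V=U_j$ and $V'=U\setminus U_{j+1}$, and put $U^*=V^*\cup V'^*$. By~\eqref{eq:split}, $|U^*|\ge|U|^\vartheta$. Add a large multiple of $\Psi_j$ to every logit of $V^*$. Comparisons within each side do not change. Since the input space is finite, for a large enough multiple the sign of $\Psi_j$ decides every comparison across the sides wherever $\Psi_j\ne0$. By Step 3, the failure probability of each class grows by at most $\epsilon/C$. This completes the induction.

Finally, take $U=[C]$ and give the classes outside $U^*$ very negative constant logits. The accuracy is at least $(1-\epsilon)C^{\vartheta-1}$. Both claims follow, since $\vartheta\ge1-(\ln\log_2C)/h$. \qed

\section{Proof of Theorem~\ref{thm:order}}\label{app:order}
We first prove two lemmas. The first says that a function of bounded order rarely changes sign under a small change that preserves the distribution of the input.

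\begin{lemma}\label{lem:stable}
Let $K\ge1$ be an integer, and let $(X_i,X_i')$, $i\in[T]$, be independent pairs of finitely valued random variables. Suppose that $X_i$ and $X_i'$ have the same law, that every value in its support has probability at least $\nu$, and that $\Pr(X_i\ne X_i')\le\nu/K$. If $F$ has order $k$, then the probability that exactly one of $F(X)$ and $F(X')$ is positive is at most $3K^{-2^{-k}}$.
\end{lemma}
\begin{proof}
We use the following published bound~\cite{drst,hkm}. A polynomial threshold function of degree at most $k$ on $\{0,1\}^K$ has average sensitivity at most $3K^{1-2^{-k}}$. Equivalently, it changes value on at most a fraction $3K^{-2^{-k}}$ of the edges of the cube.

Let $\Gamma_i$ be the law of $(X_i,X_i')$, let $\Gamma_i^0$ be the law of $(X_i,X_i)$, and put $\Gamma_i^1=K\Gamma_i-(K-1)\Gamma_i^0$. The off-diagonal entries of $\Gamma_i^1$ are nonnegative. Its diagonal entry at $x$ is
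\[
\Pr(X_i=x)-K\Pr(X_i=x\ne X_i')\ge0.
\]
So $\Gamma_i^1$ is a coupling with the same marginals as $\Gamma_i$.

Independently for all $i$, draw $(Y_i^0,Y_i^1)\sim\Gamma_i^1$ and a uniform $J_i\in[K]$. For $\omega\in\{0,1\}^K$, let $Y(\omega)$ have $i$-th coordinate $Y_i^{\omega_{J_i}}$. Then $\omega\mapsto F(Y(\omega))$ is a polynomial of degree at most $k$. Consider a fixed edge $(\omega,\omega')$ on which one coordinate changes from $0$ to $1$. The coordinate pairs of $(Y(\omega),Y(\omega'))$ are independent, with laws $(1-1/K)\Gamma_i^0+\Gamma_i^1/K=\Gamma_i$. So the probability in the lemma equals the expected fraction of edges on which the indicator of $F(Y(\omega))>0$ changes.
\end{proof}

\begin{lemma}\label{lem:poly}
For every $k$ there is an odd $B$ such that no real polynomials $p_1,p_2,p_3$ in $x_1,x_2,x_3$ of degree at most $k$ have the following property. For all odd integers $x_1,x_2,x_3\in[-B,B]$ and all $j$, the value $p_j(x)$ is strictly largest whenever $x_j>0>x_{j-1}$. Indices are taken modulo $3$.
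\end{lemma}
\begin{proof}
Suppose such polynomials exist for every odd $B$. Scale the nonzero triple of differences $D_j=p_j-p_{j+1}$ so that its coefficient vector has norm one, and pass to a subsequential limit as $B\to\infty$. We obtain a nonzero triple with $D_1+D_2+D_3=0$ such that, at all triples of odd integers,
\[
D_j\ge0\ \text{ if }x_j>0>x_{j-1},\qquad D_j\le0\ \text{ if }x_{j+1}>0>x_j.
\]
Among the monomials $x^\alpha$ that occur in some $D_j$, take the unique one that maximizes $\alpha_1+(k+1)\alpha_2+(k+1)^2\alpha_3$. Suppose it occurs in $D_j$. Then it determines the sign of $D_j$ at all eight points $(\pm t,\pm t^{k+1},\pm t^{(k+1)^2})$ for large odd $t$.

The first condition leaves the sign of $x_{j+1}$ free, so $\alpha_{j+1}$ is even. The second leaves the sign of $x_{j-1}$ free, so $\alpha_{j-1}$ is even. Comparing the two conditions shows that $\alpha_j$ is odd. Hence $x^\alpha$ occurs in exactly one $D_j$. This contradicts $D_1+D_2+D_3=0$.
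\end{proof}

\myparatight{The task} Write $\str w$ for the binary string with $w$ ones followed by zeros. Take $B$ from Lemma~\ref{lem:poly}. Choose an integer $K$ with $2^{BC^2}\cdot3C^2K^{-2^{-k}}\le\epsilon$, and let $\eta=1/(4BK)$.

For each pair $e=\{a,b\}$ with $a<b$, there are $N$ modalities of \emph{type} $e$, distributed as follows.
\begin{itemize}
\item Under class $a$, each is $\str4$ with probability $(1+\eta)/2$ and $\str2$ otherwise.
\item Under class $b$, each is $\str0$ with probability $(1+\eta)/2$ and $\str2$ otherwise.
\item Under any other class, each is $\str2$.
\end{itemize}
Consider the test that answers $a$ if more than $N/2$ of these modalities have at least three ones, and $b$ otherwise. After one flip, $\str4$ still has at least three ones and $\str0$ still has fewer. By Hoeffding's inequality, $e_{ab}(\one)\le2e^{-N\eta^2/2}$. By Theorem~\ref{thm:pair}, pairwise fusion has certified accuracy at least $1-\epsilon$ once $N\ge2\eta^{-2}\ln(C/\epsilon)$.

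\myparatight{A random family of attacked inputs} Let $G$ have order $k$. Identify the sign $+$ with $\str3$ and the sign $-$ with $\str1$. Treat each modality of type $e$ independently. For each $j\in[B]$, it is placed in block $(e,j)$ with probability $\eta$. With the remaining probability $1-B\eta$, it receives a uniformly random sign.

For a sign vector $\omega=(\omega_{e,j})$, let $\Z^\omega$ be the input in which the modalities of block $(e,j)$ have sign $\omega_{e,j}$ and the others keep their random signs. Call $t_e=\sum_j\omega_{e,j}$ the \emph{totals} of $\omega$. For fixed $\omega$, the modalities of $\Z^\omega$ are independent, and one of type $e$ is $+$ with probability $(1+\eta t_e)/2\in[1/4,3/4]$.

If $\omega$ and $\omega'$ have the same totals, then $\Z^\omega$ and $\Z^{\omega'}$ have the same law and differ in each modality with probability at most $B\eta=1/(4K)$. Apply Lemma~\ref{lem:stable} with $\nu=1/4$ to all differences of logits, and take a union bound over the at most $2^{BC^2}$ pairs $(\omega,\omega')$. With probability at least $1-\epsilon$, the following event $\mathcal E$ holds: $G(\Z^\omega)$ depends only on the totals of $\omega$.

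\myparatight{Clean inputs} In type $\{a,b\}$ with $a<b$, say that $+$ \emph{favors} $a$ and $-$ favors $b$. Class $y$ \emph{wins} $\omega$ if the sign of $t_e$ favors $y$ for every $e\ni y$. For each $y$, fix a vector $\omega^y$ that $y$ wins and whose totals are all $\pm1$.

Build $\M^y$ from $\Z^{\omega^y}$ as follows. Replace each $+$ that favors $y$ by $\str4$, each $-$ that favors $y$ by $\str0$, and every other modality by $\str2$. Then $\M^y\sim P_y$. Let $W$ be the set of classes $y$ such that $G$ is robust at $(\M^y,y)$. Then $\E|W|=C\cdot\Acc(G,\one)$.

Suppose $y$ wins $\omega$. Starting from $\omega^y$, we can reach a vector $\omega'$ with the same totals as $\omega$ without flipping any entry that favors $y$. Both signs are one flip away from $\str2$, so $\Z^{\omega'}\in\cS(\M^y,\one)$. On $\mathcal E$, therefore,
\begin{equation}\label{eq:wins}
G(\Z^\omega)=y\qquad\text{whenever $y\in W$ and $y$ wins $\omega$.}
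\end{equation}

\myparatight{At most two classes survive} Fix an outcome in $\mathcal E$. Each $F_y(\Z^\omega)$ is a multilinear polynomial of degree at most $k$ in $\omega$. Its average over all $\omega$ with given totals is a polynomial of degree at most $k$ in the totals. This is Minsky--Papert symmetrization~\cite{minsky}: the average of a product of $d$ distinct entries of type $e$ is a polynomial of degree at most $d$ in $t_e$, and different types are averaged independently. By~\eqref{eq:wins}, the averaged logit of $y\in W$ is strictly largest whenever $y$ wins.

Suppose $W$ contains $a<b<c$. For each type with exactly one member in $\{a,b,c\}$, fix a total that favors that member. Fix the totals of the types with no such member arbitrarily. The remaining variables are $x_1=t_{\{a,b\}}$, $x_2=t_{\{b,c\}}$ and $x_3=-t_{\{a,c\}}$. Then $a$ wins when $x_1>0>x_3$, $b$ wins when $x_2>0>x_1$, and $c$ wins when $x_3>0>x_2$. The averaged logits of $a,b,c$ thus contradict Lemma~\ref{lem:poly}.

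So $|W|\le2$ on $\mathcal E$, and $\Acc(G,\one)\le2/C+\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}
Let $p=C^{-3/8}$, $q=p^2$, $\delta=C^{-1/8}$ and $N_0=1/(\delta q)=C^{7/8}$. Since $C\ge4$, we have $p+q\le1$.

\myparatight{The task} A random \emph{profile} of class $a$ is a vector $\xi\in\{+,-,0\}^{[C]\setminus\{a\}}$ with three-wise independent entries. Each entry is $+$ with probability $p$ and $-$ with probability $q$. By Carath\'eodory's theorem, we may choose this distribution with support of size $O(C^3)$. We consider only profiles in the support.

A \emph{triangle} consists of profiles $\xi,\xi',\xi''$ of distinct classes $a,b,c$ with
\[
\xi_b=\xi'_c=\xi''_a=+\qquad\text{and}\qquad\xi_c=\xi'_a=\xi''_b=-.
\]
Let $r$ be the number of triangles. We encode a profile as a binary string with one coordinate for each triangle, set to one if the triangle contains the profile. We add coordinates private to each profile, so that every encoded profile has exactly $r+1$ ones. The strings have length $\mathrm{poly}(C)$.

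The unit vector of a triangle is at distance $r$ from each of its three profiles. Two distinct profiles that share no triangle are at distance $2r+2$. Under class $a$, the two modalities are the encodings of independent profiles $\xi^1,\xi^2$ of class $a$. The budget is $\R=(r,r)$.

\myparatight{Pairwise fusion} Call an input of class $a$ \emph{bad for $b$} if $(\xi^1_b,\xi^2_b)$ is $(+,-)$, $(-,+)$ or $(-,-)$. This has probability at most $3pq$. Suppose an input of class $a$ and an input of class $b$ have a common perturbation. Then in each modality their profiles share a triangle, so their entries for each other are opposite signs. Hence one of the two inputs is bad for the other class.

It follows that a single classifier is robust at all inputs of these two classes that are not bad. So $e_{ab}(\R)\le6pq$. Theorem~\ref{thm:pair} gives certified accuracy at least $1-3Cpq=1-3C^{-1/8}$.

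\myparatight{Late fusion} Fix unimodal logits $s_1,s_2$. For a profile $\xi$ of class $a$ and $b\ne a$, let
\[
w_i(\xi,b)=\min_{z\in\cS(\xi,r)}[s_i(a,z)-s_i(b,z)].
\]
Let $t_i(a,b)$ be a $(1-\delta)$-quantile of $w_i(\xi,b)$ conditioned on $\xi_b=+$. Under this conditioning, $w_i>t_i$ has probability at most $\delta$, and $w_i\ge t_i$ has probability at least $\delta$. Call the ordered pair $(a,b)$ \emph{weak} if $t_1(a,b)+t_2(a,b)\le0$.

\emph{Claim 1. If $(a,b)$ is weak for $N\ge N_0$ classes $b$, then $1-\err_a(G,\R)\le8\delta$.}

Let $X$ count those $b$ for which $\xi^1_b=\xi^2_b=+$. It is a sum of $N$ pairwise independent indicators of mean $q$. By Chebyshev's inequality, $\Pr(X\le Nq/2)\le4/(Nq)\le4\delta$. Let $X'$ count the $b$ counted by $X$ for which $w_i(\xi^i,b)>t_i(a,b)$ for some $i$. Then $\E X'\le2\delta Nq$, so $\Pr(X'\ge Nq/2)\le4\delta$. By~\eqref{eq:late}, robustness forces $X=X'$. The claim follows.

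Say that $c\notin\{a,b\}$ is \emph{blocked} for $(i,a,b)$ if no profile $\xi$ of class $a$ has $\xi_b=+$, $\xi_c=-$ and $w_i(\xi,b)\ge t_i(a,b)$.

\emph{Claim 2. At most $N_0$ classes are blocked for $(i,a,b)$.}

Suppose $N'\ge1$ classes are blocked, and condition on $\xi_b=+$. The events $\xi_c=-$ for blocked $c$ are pairwise independent and have probability $q$. So the probability that none occurs is at most $1/(N'q)$. None occurs when $w_i(\xi,b)\ge t_i(a,b)$. Hence $\delta\le1/(N'q)$, which proves the claim.

Let $U$ be the set of classes $a$ with fewer than $N_0$ weak pairs $(a,b)$. Suppose $|U|>9N_0+2$, and draw distinct $a,b,c\in U$ uniformly. For each cyclic rotation of $(a,b,c)$, consider three events: its first two classes form a weak pair, or its third class is blocked for that pair in modality $1$, or in modality $2$. Each of these nine events has probability at most $N_0/(|U|-2)$. So some triple avoids them all.

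For this triple and each $i$, the profiles that witness the absence of blocking form a triangle. Its unit vector $z$ is a perturbation of all three profiles. Therefore
\[
t_i(a,b)+t_i(b,c)+t_i(c,a)\le[s_i(a,z)-s_i(b,z)]+[s_i(b,z)-s_i(c,z)]+[s_i(c,z)-s_i(a,z)]=0.
\]
Summing over $i$ shows that one of the three pairs is weak, a contradiction. So $|U|\le9N_0+2$. By Claim 1,
\[
\Acc(G,\R)\le8\delta+(9N_0+2)/C\le19C^{-1/8}.
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:slack}}\label{app:slack}
For a directed graph $D$, distances and girth refer to the underlying undirected multigraph. Let $\alpha(D)$ be the largest size of a vertex set that contains no directed cycle. The proof has two parts.

\begin{lemma}\label{lem:task}
Let $D$ be a directed graph on $[C]$ with girth greater than $2\kappa$. There is a task with $\mathrm{poly}(C\kappa/\epsilon)$ modalities in $\{0,1\}^{2\kappa+2}$ on which pairwise fusion has certified accuracy at least $1-\epsilon$ at budget $\kappa\one$, while every late-fusion classifier has $\Acc(G,\one)\le\alpha(D)/C+\epsilon$.
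\end{lemma}

\begin{lemma}\label{lem:graph}
There are $c,C_0>0$ such that, for $C\ge C_0$ and $1\le\kappa\le\sqrt C$, some directed graph $D$ on $[C]$ has girth greater than $2\kappa$ and $\alpha(D)\le C^{1-c/\kappa}$.
\end{lemma}

Case (a) of the theorem is Lemma~\ref{lem:task} for a directed cycle of length $C$. Case (b) follows from the two lemmas together.

\begin{proof}[Proof of Lemma~\ref{lem:task}]
Let $L=\kappa+3$, $K=\lceil(3C^6/\epsilon)^2\rceil$, $\eta=1/(2LK)$ and $\gamma=\eta/(8C^4)$.

\myparatight{Heights} Give each arc $e$ an integer $q_e\in(C^2,2C^2]$ and the length $\rho_e=\eta/q_e$. If $v$ is within distance $\kappa$ of $y$, there is a unique path from $y$ to $v$ with at most $\kappa$ edges. Let $h(y,v)$ be the total length of its forward arcs minus that of its backward arcs. For all other $v$, put $h(y,v)=0$. Then $h(v,y)=-h(y,v)$ and $|h(y,v)|\le1/4$.

We can choose the $q_e$ so that $|h(y,v)|\ge\gamma$ whenever $1\le\mathrm{dist}(y,v)\le\kappa$. Indeed, choose them uniformly and independently. The possible values of $\rho_e$ are at least $2\gamma$ apart. Given the other arcs of a path, at most one of the $C^2$ values for its first arc violates the bound. A union bound over the $\binom C2$ pairs shows that a good choice exists.

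\myparatight{The task} For each $y\in[C]$, there are $N$ modalities of type $y$. For this type, write $d_v=\min\{\mathrm{dist}(y,v),\kappa+1\}$ and $h_v=h(y,v)$. For $u\in[0,L)$, define
\[
X_v(u)=\begin{cases}\min\{d_v,\lfloor u\rfloor\},&u<\kappa+2+h_v,\\ \kappa+1,&\text{otherwise,}\end{cases}
\]
and extend $X_v$ with period $L$. Under class $v$, the modality is the string $\str{2X_v(u)}$ of length $2\kappa+2$, where $u$ is uniform on $[0,L)$.

\myparatight{Pairwise fusion} Any two classes can be named $y,v$ so that $\mathrm{dist}(y,v)>\kappa$ or $h(y,v)\le-\gamma$. In type $y$, we then have
\[
\Pr(X_y=0)=\frac{\kappa+2}L,\qquad\Pr(X_v\ne\kappa+1)\le\frac{\kappa+2-\gamma}L.
\]
After $\kappa$ flips, $\str0$ has at most $\kappa$ ones and $\str{2\kappa+2}$ has more. Count the modalities of type $y$ with at most $\kappa$ ones, and compare the count with $N(\kappa+2-\gamma/2)/L$. Hoeffding's inequality gives $e_{yv}(\kappa\one)\le2\exp(-N\gamma^2/(2L^2))$. By Theorem~\ref{thm:pair}, it suffices to take $N=\lceil2L^2\gamma^{-2}\ln(C/\epsilon)\rceil$.

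\myparatight{Neighboring classes} We claim that for every type and every arc $e=(a\to b)$,
\begin{equation}\label{eq:near}
|X_a(u)-X_b(u+\rho_e)|\le1\qquad\text{if }0\le u<L-\rho_e.
\end{equation}
This is clear if both evaluations use the same branch of the definition, because $|d_a-d_b|\le1$ and $\rho_e<1$.

If $\min\{d_a,d_b\}<\kappa$, the girth condition shows that $e$ is the last edge of the path from $y$ to one of $a,b$. Then $h_b=h_a+\rho_e$, so the branches agree. Now let $d_a,d_b\ge\kappa$. If $u<\kappa$, both evaluations use the first branch. If $u\ge\kappa$, both values lie in $\{\kappa,\kappa+1\}$. This proves~\eqref{eq:near}.

In the range of~\eqref{eq:near}, both strings are within one flip of $\str{X_a(u)+X_b(u+\rho_e)}$. For the remaining values $L-\rho_e\le u<L$, we have $X_a(u)=\kappa+1$ and $X_b(u+\rho_e)=0$.

\myparatight{Coupling the classes} Fix a late-fusion classifier $G$. Draw independent uniform $u_i\in[0,L)$, one for each modality. For $0\le\tau\le\eta$, let $\M^v(\tau)\sim P_v$ be the input generated from the numbers $u_i+\tau$. Let $W(\tau)$ be the set of classes $v$ such that $G$ is robust at $(\M^v(\tau),v)$ at budget $\one$. Then $\E|W(0)|=C\cdot\Acc(G,\one)$.

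Each value of $X_v$ has probability at least $\nu=1/(2L)$, and $X_v$ has at most $L$ jumps per period. So each modality differs between $\M^v(0)$ and $\M^v(\tau)$ with probability at most $\tau\le\nu/K$. By~\eqref{eq:late}, whether $v\in W(\tau)$ is determined by the signs of $C-1$ functions of order one.

Apply Lemma~\ref{lem:stable} with $k=1$ to the at most $C^4$ shifts $\tau=j\rho_e$ with $1\le j\le q_e$. With probability at least $1-3C^6K^{-1/2}\ge1-\epsilon$, we have $W(\tau)=W(0)$ for all of them. We show that $W(0)$ then contains no directed cycle.

\myparatight{An order on the surviving classes} For $0\le\tau<\tau'\le\eta$, let $I(\tau,\tau')=\{i:u_i+\tau<L\le u_i+\tau'\}$ and
\[
\sigma_v(\tau,\tau')=\sum_{i\in I(\tau,\tau')}\big[s_i(v,\str{2\kappa+2})-s_i(v,\str0)\big].
\]
This quantity is additive over consecutive intervals.

Let $e=(a\to b)$ be an arc inside $W(0)$, and let $\tau=j\rho_e$ with $0\le j<q_e$. By~\eqref{eq:near} and the remarks after it, there are $\Z\in\cS(\M^a(\tau),\one)$ and $\Z'\in\cS(\M^b(\tau+\rho_e),\one)$ that agree outside $I(\tau,\tau+\rho_e)$. On that set, the modalities of $\Z$ equal $\str{2\kappa+2}$ and those of $\Z'$ equal $\str0$.

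Robustness gives $F_a(\Z)-F_b(\Z)>0>F_a(\Z')-F_b(\Z')$. Subtracting, we get $\sigma_a(\tau,\tau+\rho_e)>\sigma_b(\tau,\tau+\rho_e)$. Summing over $j$ gives $\sigma_a(0,\eta)>\sigma_b(0,\eta)$. So $\sigma_v(0,\eta)$ decreases strictly along every arc inside $W(0)$, which excludes directed cycles. Hence $|W(0)|\le\alpha(D)$ with probability at least $1-\epsilon$, and $\Acc(G,\one)\le\alpha(D)/C+\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Let $g\ge2$ and $n\ge128^{g+1}$ be integers. Put $d=n^{1/(g+1)}/2\ge64$ and $s=\lceil n/\sqrt d\rceil$. On $n$ vertices, make each ordered pair of distinct vertices an arc independently with probability $d/n$.

The expected number of undirected cycles of length between $2$ and $g$ is at most $\sum_{j=2}^g(2d)^j/4\le(2d)^g/2$. So there are more than $(2d)^g=n/(2d)$ of them with probability at most $1/2$. There are more than $4dn$ arcs with probability at most $1/4$. The probability that some ordered pair of disjoint $s$-sets has no arc from the second set to the first is at most
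\[
(en/s)^{2s}e^{-ds^2/n}\le\exp\big(s(2\ln(e\sqrt d)-\sqrt d)\big)\le e^{-s}<1/4.
\]
Fix a graph that avoids all three events. By topological sorting, every vertex set without a directed cycle has fewer than $2s$ vertices. Choose one vertex on each cycle of length at most $g$, and delete its arcs. The resulting graph has girth greater than $g$, at most $4dn$ arcs, and
\[
\alpha\le2s-1+\frac n{2d}\le\frac{3n}{\sqrt d}\le n(2d)^{-1/5}=n^{1-1/(5g+5)}.
\]
If $C\ge128^{2\kappa+1}$, take $n=C$ and $g=2\kappa$. This gives $\alpha\le C^{1-1/(15\kappa)}$.

Otherwise $\kappa=\Omega(\ln C)$. Take the largest $g$ with $n:=128^{g+1}\le C^{1/3}$. For large $C$, we have $g\ge2$ and $g=\Theta(\ln C)$. Here $d=64$, so the graph above has at most $256n$ arcs, and at least $n/2$ vertices are needed to meet all its directed cycles.

Replace each arc by a directed path with $\ell=\lceil2\kappa/g\rceil=O(\kappa/\ln C)$ arcs. The girth now exceeds $2\kappa$. There are at most $257n\ell\le257C^{5/6}\le C$ vertices for large $C$. Meeting all directed cycles still takes at least $n/2$ vertices, because an inner vertex of a path can be replaced by the start of that path.

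Fill at least half of $[C]$ with disjoint copies of this graph, and leave the other vertices isolated. Then $\alpha(D)\le C(1-1/(1028\ell))\le C^{1-c/\kappa}$ for a small absolute constant $c>0$.
\end{proof}

\end{document}
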